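# A Randomized Method for the Analytic Center of an Ill-Conditioned Polytope with Condition-Free Arithmetic Cost Linear in the Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a Las Vegas algorithm, in exact real arithmetic, for the analytic center of $P=\{x\in R^n\mid Ax=b,\ x\ge0\}$. For arbitrary $A\in R^{m\times n}$ and $b\in R^m$, it either certifies that $P$ is empty or unbounded, or returns a point of $P$ that agrees with the analytic center to relative accuracy $\varepsilon\le 1/2$ in every coordinate. With $N=n+\mathrm{nnz}(A)$, the expected number of operations is $O(mN+m^{O(1)})$, plus $O(mN+m^3)$ for each of $\lceil\log_{m+1}\log_2(1/\varepsilon)\rceil$ refinement cycles. No constant depends on the data. When $n$ exceeds a fixed power of $m$ and $\varepsilon\ge2^{-m}$, the total is $O(nm^2)$, the classical cost of one dense interior point iteration. The bound of Wang, Dai and Xu is $O((n+m)^2\ln(1/\varepsilon))$ such iterations, with a constant that depends on the data. Our bound also covers their model for data with errors. Small linear programs are solved by a recent strongly polynomial algorithm. The additive polynomial has high degree, so the result is theoretical.

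*Mathematics subject classification:* 65K05, 90C25, 90C51, 68W20.

*Key words:* Analytic center, Ill-conditioning, Unboundedness, Random sampling, Quantitative Helly theorem, Arithmetic complexity.

## 1. Introduction

Analytic centers are used throughout the theory of interior point methods (IPMs) for linear programming (LP), see, e.g., [10, 22]. This paper concerns the problem

$$
\min\ -\sum_{j\in B}\ln x_j\qquad \text{s.t.}\quad x\in P=\{x\in R^n\mid Ax=b,\ x\ge0\},
\tag{1.1}
$$

where $A\in R^{m\times n}$, $b\in R^m$, and $B=\{j\mid x_j>0\text{ for some }x\in P\}$ is not known in advance. If $P$ is nonempty and bounded, then (1.1) has a unique solution $x^*$, the *analytic center* of $P$. We call $x\in P$ an *$\varepsilon$-center* if

$$
\sum_{j\in B}\left(x_j/x_j^*-1\right)^2\le\varepsilon^2 .
\tag{1.2}
$$

Wang, Dai and Xu [20] met this problem in the unfolding of neutron spectra. There $m\ll n$, the matrix is badly conditioned, and errors in the data can make $P$ empty. They pass to a first phase LP and run an infeasible IPM, followed by a predictor-corrector method. Their main complexity result [20, Theorem 3.2] bounds the first part by $O((n+m)^2\ln(1/\varepsilon))$ iterations, and one iteration costs $O(nm^2)$ operations for dense $A$. The hidden constant depends on the distance from the starting point to an optimal solution. Their tolerance applies to residuals and the duality gap rather than to the distance from $x^*$, and unboundedness is inferred from the growth of the iterates.

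Much faster methods are known if a logarithmic dependence on the conditioning is accepted. For LP they include the self-dual method [23], the $\tilde O(\sqrt{\mathrm{rank}})$ iteration method of Lee and Sidford [14], and the matrix multiplication time method of [13]. For separable convex problems such as (1.1), Liu, Peng, Tang, Weng and Yang [16] obtain $\tilde O(nm+m^6\sqrt n)$ operations, where logarithms of $1/\varepsilon$ and of a condition bound are hidden. The LP method of Vavasis and Ye [19] depends only on a condition number of $A$. Such dependence cannot be removed from methods that follow the logarithmic central path [1].

For LP itself it has now been removed by other means. A strongly polynomial algorithm was obtained by OpenAI in 2026, as reported in [15], and Li, Tang and Fang [15] lowered its exponent. Put $N=n+\mathrm{nnz}(A)$, where $\mathrm{nnz}(A)$ counts the nonzero entries. Together with Clarkson's method [7], these algorithms decide whether $P$ is empty in $O(mN+m^{O(1)})$ expected operations.

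We have not found a condition-free bound for (1.1) in the literature, but such bounds follow from these results. One may solve one LP for each of the $n$ coordinates and start from the average of the solutions. It is cheaper to round the dual polytope with $2m$ LPs, which takes $O(m^2N+m^{O(1)})$ operations before any centering is done.

We show that the whole problem can be solved with the same leading term as the emptiness test alone. For $0<\varepsilon\le1/2$, our algorithm returns a certificate of emptiness, a certificate of unboundedness, or the set $B$ and an $\varepsilon$-center. Its answer is always correct, and its expected number of operations is

$$
O\big(mN+m^{106}+k_\varepsilon\,(mN+m^3)\big),\qquad k_\varepsilon=\lceil\log_{m+1}\log_2(1/\varepsilon)\rceil ,
\tag{1.3}
$$

with an absolute constant (Theorem 3.1). The leading term is smaller by a factor $m$ than that of the rounding approach, and it contains no logarithm of $n$. For fixed $m$ and $\varepsilon$ the bound is $O(n)$, as in Megiddo's theorem for LP [17].

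An *operation* means an exact addition, subtraction, multiplication, division or comparison of real numbers, an index operation, or the drawing of a uniform random integer from a given range. The matrix is given by the nonzero entries of its columns. We make no claim about bit lengths or rounding errors. The gain over other condition-free bounds concerns large $n/m$, and on well-conditioned dense problems the bound of [16] can be smaller than (1.3).

The main idea is that at most $2m$ dual inequalities control the order of magnitude of all coordinates of $x^*$. A random point of a relaxed dual polytope is likely to violate one of them unless the relaxation is already good enough. So $O(m)$ scans of $A$ remove the ill-conditioning. A sampled barrier and one partly quadratic model then lead into the region of fast Newton convergence.

Section 2 gives the dual reformulation and the geometric lemmas. Section 3 presents the algorithm and proves (1.3). Section 4 treats data with errors and polytopes given by inequalities, and Section 5 concludes.

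## 2. Reformulation

We write $a_j$ for the columns of $A$, $A_S$ for the submatrix with columns in $S$, and $e$ for a vector of ones. Products, quotients and powers of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The first lemma expresses the qualitative questions as systems in $m$ unknowns.

**Lemma 2.1.**

1. *$P$ is empty if and only if the system $A^Tw\ge0,\ b^Tw\le-1$ is solvable. A Farkas certificate for this system gives a point of $P$.*
2. *A nonempty $P$ is bounded if and only if $A^Tw\ge e$ is solvable. A Farkas certificate for this system is a vector $d\ge0$ with $d\neq0$ and $Ad=0$.*
3. *Let $P$ be nonempty and bounded. An index set $\hat B$ contains $B$ if and only if the system*
$$
A_{\hat B}^Tw\ge0,\qquad a_j^Tw\ge1\ \ (j\notin\hat B),\qquad b^Tw\le0
\tag{2.1}
$$
*is solvable. For $\hat B=B$, every solution $\bar w$ satisfies $A_B^T\bar w=0$ and $b^T\bar w=0$.*

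*Proof.* Items 1 and 2 are the theorems of Farkas and Gordan. The inclusion $B\subseteq\hat B$ says that the maximum of $\sum_{j\notin\hat B}x_j$ over $P$ is at most zero, which by LP duality is equivalent to (2.1). The last statement follows from $0\ge b^T\bar w=\sum_{j\in B}x_j^*a_j^T\bar w$. $\square$

Once $B$ is known and nonempty, we may delete the other columns and then the redundant rows. We obtain a system for which

$$
P\text{ is bounded},\qquad P\text{ contains a positive point},\qquad \operatorname{rank}A=m .
\tag{2.2}
$$

Under (2.2) we work with the dual barrier and a scalar function,

$$
f(w)=b^Tw-\sum_{j=1}^n\ln(a_j^Tw)\quad(A^Tw>0),\qquad \psi(\rho)=\rho-1-\ln\rho\quad(\rho>0).
$$

**Lemma 2.2.** *Under (2.2), $f$ has a unique minimizer $w^*$. It satisfies $A^Tw^*=(x^*)^{-1}$ and $b^Tw^*=n$, and*

$$
f(w)-f(w^*)=\sum_{j=1}^n\psi(x_j^*a_j^Tw).
\tag{2.3}
$$

*Moreover, for every $\rho>0$,*

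$$
\min\{1,(1/\rho-1)^2\}\le8\psi(\rho),\qquad(\ln\rho)^2\le(2+|\ln\rho|)\,\psi(\rho).
\tag{2.4}
$$

*Proof.* The optimality conditions of (1.1) give $w^*$ with $A^Tw^*=(x^*)^{-1}$. Substituting $b=Ax^*$ gives $b^Tw^*=n$ and (2.3). Since $\psi\ge0$ vanishes only at $1$ and $A$ has rank $m$, the point $w^*$ is the unique minimizer.

By Taylor's formula, $\psi(\rho)=(\rho-1)^2/(2\zeta^2)$ with $\zeta$ between $1$ and $\rho$. If $\rho\ge1/2$, then $\zeta\le2\rho$. If $\rho<1/2$, then $\psi(\rho)\ge\psi(1/2)\ge1/8$. This proves the first inequality in (2.4).

For $\rho\ge1$, the second follows from $\psi(\rho)\ge(\ln\rho)^2/2$. For $\rho=\exp(-t)$ with $t\geq0$, its right side minus its left side is $(2+t)\exp(-t)+t-2$. This vanishes at $t=0$ and has derivative $1-(1+t)\exp(-t)\ge0$. $\square$

Define the relative error and the Newton decrement by

$$
\delta(w)=\|x^*(A^Tw)-e\|,\qquad\lambda(w)=\big(\nabla f(w)^T\nabla^2f(w)^{-1}\nabla f(w)\big)^{1/2}.
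$$

The next lemma collects standard local facts with explicit constants. Reusing one Hessian for several steps, as in item 2, is Shamanskii's method [18].

**Lemma 2.3.** *Suppose (2.2) holds and $s=A^Tw>0$.*

1. *If $f(w)-f(w^*)\le2\cdot10^{-5}$, then $\lambda(w)\le1/50$. If $\lambda(w)\le1/50$, then $\delta(w)\le1/48$.*
2. *If $\delta(w)\le\delta(w^0)\le1/48$, then $w^+=w-\nabla^2f(w^0)^{-1}\nabla f(w)$ satisfies $\delta(w^+)\le4\delta(w^0)\delta(w)$.*
3. *If $\delta(w)\le1/48$, then $x=s^{-1}+s^{-2}\big(A^T\nabla^2f(w)^{-1}\nabla f(w)\big)$ is a $2\delta(w)$-center.*

*Proof.* Put $\omega=x^*s-e$ and $\bar A=A\operatorname{Diag}(s)^{-1}$, and let $\Pi$ be the orthogonal projection onto the range of $\bar A^T$. Then $\nabla f(w)=\bar A\omega$ and $\nabla^2f(w)=\bar A\bar A^T$. Hence $\lambda(w)=\|\Pi\omega\|\le\delta(w)$.

1. Let $t=\bar A^T(w^*-w)=(e+\omega)^{-1}-e$. Then $\omega=-t/(e+t)$, so $\delta(w)\le\|t\|/(1-\|t\|)$ when $\|t\|<1$. Under the first hypothesis, (2.3) and (2.4) give $\|t\|^2\le1.6\cdot10^{-4}$, and thus $\lambda(w)\le\delta(w)\le1/50$. For the second statement, $\Pi t=t$ gives
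$$
\frac{\|t\|^2}{1+\|t\|}\le\sum_j\frac{t_j^2}{1+t_j}=-\omega^Tt\le\lambda(w)\|t\| .
$$
Therefore $\|t\|\le1/49$ and $\delta(w)\le1/48$.

2. Mark the quantities at $w^0$ and $w^+$ by $0$ and $+$, and write $\delta_0=\delta(w^0)$. The vector $y=\bar A_0^T(w-w^*)=\omega/(e+\omega^0)$ satisfies $\Pi_0y=y$, and $\nabla f(w)=\bar A_0\big[(e+\omega^0)^2y/(e+\omega)\big]$. Hence
$$
\frac{\omega^+}{e+\omega^0}=\Pi_0\left[\Big(e-\frac{(e+\omega^0)^2}{e+\omega}\Big)y\right].
$$
Each entry of the factor multiplying $y$ is at most $(3\delta_0+\delta_0^2)/(1-\delta_0)$ in absolute value. It follows that
$$
\delta(w^+)\le\frac{(1+\delta_0)(3+\delta_0)}{(1-\delta_0)^2}\,\delta_0\,\delta(w)\le4\delta_0\,\delta(w).
$$

3. We have $x=(e+\Pi\omega)/s>0$ and $Ax=\bar A(e+\omega)=b$. Also $x/x^*-e=(\Pi\omega-\omega)/(e+\omega)$, which has norm at most $2\delta(w)$. $\square$

The following lemma is the reason that $O(m)$ scans suffice. It is a conic relative of the quantitative Helly theorems begun in [5]. The use of a maximal volume basis followed by Carathéodory's theorem comes from that literature, see [2, 12].

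**Lemma 2.4.** *For every $x\in P$ there is an index set $H$ with $|H|\le2m$ such that*

$$
A_H^Tw\ge0\quad\Longrightarrow\quad x_j|a_j^Tw|\le b^Tw\quad\text{for all }j=1,\dots,n .
$$

*Proof.* Among the vectors $v_j=x_ja_j$, choose a basis $\{v_i\}_{i\in I}$ of their span whose parallelepiped has maximal volume. By Cramer's rule, each $v_j$ is a combination of this basis with coefficients in $[-1,1]$.

By Carathéodory's theorem, $b-\sum_{i\in I}v_i=\sum_{j\notin I}x_ja_j$ is a nonnegative combination of at most $m$ columns. Let $H$ consist of these columns and $I$. If $A_H^Tw\ge0$, then
$$
|v_j^Tw|\le\sum_{i\in I}v_i^Tw\le b^Tw .\qquad\square
$$

Call $U=[u_1,\dots,u_m]$ a *spanner* of a polytope $Z\subset R^m$ if all $u_i$ lie in $Z$ and every $w\in Z$ equals $Uz$ for some $z$ with $\|z\|_1\le2^m$. This is a crude barycentric spanner in the sense of [4]. The greedy construction below is of the kind used in [6].

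**Lemma 2.5.** *A spanner of a nonempty polytope $Z\subset R^m$, of any dimension, can be found with $2m$ linear optimizations over $Z$ and $O(m^3)$ further operations.*

*Proof.* Start with $E_0=I$. For $i=1,\dots,m$, use two linear optimizations to find $u_i\in Z$ maximizing $|(E_{i-1}w)_i|$. If the maximum is zero, let $\alpha_i$ be the zero functional. Otherwise let $\alpha_i(w)=(E_{i-1}w)_i/(E_{i-1}u_i)_i$. Define
$$
E_iw=E_{i-1}w-\alpha_i(w)E_{i-1}u_i .
$$

For $w\in Z$ we have $|\alpha_i(w)|\le1$, and by induction the first $i$ coordinates of $E_iw$ vanish. Also
$$
w-E_iw=(w-E_{i-1}w)+\alpha_i(w)\big(u_i-(u_i-E_{i-1}u_i)\big).
$$
So, again by induction, $w-E_iw$ is a combination of $u_1,\dots,u_i$ whose coefficients have absolute sum at most $2^i-1$. Since $E_mw=0$, the lemma follows. $\square$

## 3. The Algorithm and Its Analysis

Clarkson's method [7] solves an LP on a random sample of its inequalities, adds the few inequalities that the solution violates, and repeats. Each round collects a member of an unknown optimal basis. The link between such algorithms and Helly-type theorems is described by Amenta [3]. In our first stage the set $H$ of Lemma 2.4 takes the place of the basis, and a random combination of spanner vectors takes the place of the optimal solution. Two further stages carry out the centering.

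Throughout, $\ell$ is an integer and

$$
\ell\ge2m+\log_2n+2,\qquad K=2^\ell\ge4n\,4^m,\qquad p=\ell^{-5}.
\tag{3.1}
$$

A *$p$-sample* contains each of $1,\dots,n$ independently with probability $p$. A product with $A$ or $A^T$ costs $O(N+m)$ operations. Forming $A\operatorname{Diag}(d)A^T$, or all the numbers $a_j^TGa_j$ for a given matrix $G$, costs $O(mN+m^2)$.

**Lemma 3.1.** *Consider $k=O(n+m)$ linear inequalities in $d\le m$ unknowns, with $\nu$ nonzero coefficients. In $O(m(k+\nu)+\ell^{104})$ expected operations one can find a solution or a Farkas certificate. The same bound holds for minimizing a linear function whose minimum over the system is finite.*

*Proof.* We combine two known results.

- By [15, Theorem 1], an LP with $k$ inequalities in $d$ free variables and real data can be solved deterministically in $O(dk^2+k^{50})$ operations. If it is infeasible, a Farkas certificate with at most $d+1$ nonzero entries is returned.
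- Clarkson's mixed algorithm [7] uses in expectation $O(d)$ tests of one point against all inequalities, $O(d^4\sqrt k\log k)$ other operations, and $O(d^2\log k)$ subproblems with $O(d^2)$ inequalities. Ties in the subproblems may be broken lexicographically, see [9].

In a subproblem with objective $c^Tw$, we take the lexicographic minimum of $(c^Tw,\|w\|_\infty,w_1,\dots,w_d)$. This needs $d+2$ calls of the first algorithm, hence $O(d^{101})$ operations. For $c=0$ the minimum exists unless the subproblem is infeasible, and then its certificate serves for the whole system.

Now let $c^Tw$ have a finite minimum over $Gw\ge h$. We first apply the case $c=0$ to the infeasible system $Gw\ge0,\ c^Tw\le-1$. The certificate identifies at most $d+1$ inequalities that bound the objective below, and we keep them in every subproblem.

The stated cost follows from $\log k=O(\ell)$ and $d^4\sqrt k\log k\le k+d^8\log^2k$. $\square$

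We also need a simple form of the $\epsilon$-net theorem [11].

**Lemma 3.2.** *Given $n$ linear inequalities in $R^m$, let $V(w)$ be the set of those violated by $w$, and let $R$ be a $p$-sample. With probability at least $0.9$, we have $|R|\le20pn$, and $|V(w)|\le\ell^7$ for every $w$ with $V(w)\cap R=\emptyset$.*

*Proof.* The family of sets $V(w)$ has VC dimension at most $m+1$. By Sauer's lemma it has at most $(n+1)^{m+1}\le\exp(\ell^2/2)$ members. A member with more than $\ell^7$ elements misses $R$ with probability at most $\exp(-\ell^2)$. Finally, $|R|>20pn$ has probability at most $0.05$ by Markov's inequality. Since $\ell\ge4$, a union bound finishes the proof. $\square$

For an index set $S$ define

$$
Z_0(S)=\{w\mid A_S^Tw\ge0,\ b^Tw\le0,\ \|w\|_\infty\le1\},\qquad Z_1(S)=\{w\mid A_S^Tw\ge0,\ b^Tw\le1\}.
$$

The following procedure is used with $\beta=0$ to find $B$, and with $\beta=1$ to rescale the problem.

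**Algorithm 3.1. The Scaling Procedure**

The input is $\beta\in\{0,1\}$ and an index set $S_0$ such that $Z_\beta(S_0)$ is bounded.

**Step 1.** Draw a $p$-sample $R$, and give up if $|R|>20pn$. Set $S=S_0\cup R$.

**Step 2.** Perform $8m$ rounds of the following. Compute a spanner $[u_1,\dots,u_m]$ of $Z_\beta(S)$. Draw independent uniform $\xi_i\in\{0,1\}$, and put $w=\frac1m\sum_i\xi_iu_i$. Add to $S$ all $j$ with $a_j^Tw<0$, but give up if there are more than $\ell^7$ of them.

**Step 3.** Return $S$, a spanner $U$ of $Z_\beta(S)$, and the numbers $\gamma_j=\|U^Ta_j\|_\infty$ for $j=1,\dots,n$.

**Lemma 3.3.** *Let $P$ be nonempty and bounded. Algorithm 3.1 uses $O(mN+m^4|S_0|+\ell^{106})$ expected operations, and any returned set has $|S|\le|S_0|+20pn+8m\ell^7$. With probability at least $0.4$ it returns numbers satisfying*

$$
x_j^*\gamma_j\le4^m\beta,\qquad j=1,\dots,n .
\tag{3.2}
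$$

*Proof.* The bound on $|S|$ is enforced by the algorithm. There are $O(m^2)$ linear optimizations, each costing $O(m^2|S|+\ell^{104})$ by Lemma 3.1. The scans and the numbers $\gamma_j$ cost $O(mN+m^2)$. Since $m^4p\le1$, the operation count follows.

Condition on a sample $R$ with the properties of Lemma 3.2 for the inequalities $a_j^Tw\ge0$. In each round $w\in Z_\beta(S)$, because this set is convex and contains $0$ and all $u_i$. As $R\subseteq S$, the algorithm never gives up.

Let $H$ be given by Lemma 2.4 for $x=x^*$. Call a round *loose* if $x_j^*|a_j^Tu_i|>2m\beta$ for some $i$ and $j$. In a loose round, changing $\xi_i$ changes $x_j^*a_j^Tw$ by more than $2\beta$. Hence, with conditional probability at least $1/2$,
$$
x_j^*|a_j^Tw|>\beta\ge b^Tw .
$$
By Lemma 2.4, $w$ then violates an inequality in $H$. That inequality was not in $S$, and it is now added.

This can happen at most $2m$ times, so the expected number of loose rounds is at most $4m$. With probability at least $1/2$, therefore, one of the $8m$ rounds is not loose. The columns of the final $U$ lie in the polytope of that round, since the polytopes decrease. The spanner property of that round gives
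$$
x_j^*\gamma_j\le2^m\cdot2m\beta\le4^m\beta .\qquad\square
$$

Suppose now that (2.2) holds, and that Algorithm 3.1 with $\beta=1$ has returned $S$, $U$ and $\gamma$. The point $w^*/(2n)$ is interior to $Z_1(S)$, so $U$ is nonsingular. No column of $A$ is zero, so all $\gamma_j>0$. Put

$$
g_j=U^Ta_j/\gamma_j,\qquad c=U^Tb,\qquad z^*=U^{-1}w^* .
$$

We have $0\le b^Tu_i\le1$, since $b^Tu_i<0$ would make $u_i$ a recession direction of the bounded set $Z_1(S)$. Also $w^*/n\in Z_1(S)$, so $\|z^*\|_1\le n2^m$. Thus

$$
\|g_j\|_\infty=1,\qquad\|c\|_\infty\le1,\qquad\|z^*\|_1\le K/4 .
\tag{3.3}
$$

If (3.2) holds, then in addition

$$
g_j^Tz^*=1/(x_j^*\gamma_j)\ge4/K,\qquad j=1,\dots,n .
\tag{3.4}
$$

These bounds no longer involve the conditioning of $A$ and $b$. With $\rho_j(z)=g_j^Tz/g_j^Tz^*$, the optimality gap is

$$
F(z)=f(Uz)-f(w^*)=c^T(z-z^*)-\sum_j\ln\rho_j(z)=\sum_j\psi(\rho_j(z)).
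\tag{3.5}
$$

We keep each $g_j$ in the form $U^Ta_j/\gamma_j$ to preserve sparsity. Computing all $g_j^Tz$ then costs $O(N+m^2)$. Forming $\sum_jd_jg_jg_j^T$, or all the numbers $g_j^TGg_j$, costs $O(mN+m^3)$.

Small convex subproblems will be solved by the simplex cutting method of Yamnitsky and Levin [21], which needs no square roots.

**Lemma 3.4.** *Let $X\subseteq\{z\in R^m\mid\|z\|_1\le K\}$ be closed and convex. Let $\phi$ be convex and differentiable near $X$, with $|\phi|\le K^3$ on $X$. Suppose that, for any $z$, $T$ operations suffice either to separate $z$ from $X$, or to confirm $z\in X$ and compute $\nabla\phi(z)$ exactly and $\phi(z)$ to within $K^{-6}$.*

*Then there is a method that, in $O(m^3\ell(T+m^2))$ operations, returns a point of $X$ or gives up. If $X$ contains a ball of radius $K^{-2}$ in the norm $\|\cdot\|_1$, it returns $z\in X$ with $\phi(z)\le\min_X\phi+K^{-5}$.*

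The argument is standard and is given in the appendix. In our applications every logarithm has its argument in $[K^{-2},K^2]$, and accuracy $K^{-12}$ for each is enough. One such logarithm takes $O(\ell)$ operations, by scaling with a power of $2$ and summing a series.

For the first centering stage define

$$
\Omega=\{z\mid\|z\|_1\le K,\ g_j^Tz\ge1/K\text{ for all }j\},
$$

$$
X(S)=\{z\mid\|z\|_1\le K,\ g_j^Tz\ge2/K\text{ for }j\in S\},
$$

and, for a $p$-sample $R$,

$$
f_R(z)=c^Tz-\frac1p\sum_{j\in R}\ln(g_j^Tz).
$$

The next lemma uses the familiar Bernstein argument in which the variance is bounded by the optimality gap.

**Lemma 3.5.** *Suppose (3.3) and (3.4) hold. With probability at least $0.9$,*

$$
F(z)\le2\big(f_R(z)-f_R(z^*)\big)+25\ell^8\qquad\text{for all }z\in\Omega .
\tag{3.6}
$$

*Proof.* Fix $z\in\Omega$ and put $L_j=\ln\rho_j(z)$. Then $|L_j|\le2\ell$, so (2.4) and (3.5) give $\sum_jL_j^2\le3\ell F(z)$. Let $\chi_j$ be the indicator of $j\in R$, and let $Y=\sum_j(\chi_j-p)L_j$. By (3.5),
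$$
f_R(z)-f_R(z^*)=F(z)-Y/p .
$$
Take $\theta=1/(6\ell)$. Since $\exp(t)-1-t\le t^2$ for $|t|\le1$,
$$
\mathbb E\exp(\theta Y)\le\exp\Big(p\sum_j\big(\exp(\theta L_j)-1-\theta L_j\big)\Big)\le\exp\big(p\theta F(z)/2\big).
$$
By Markov's inequality, $Y/p>F(z)/2+12\ell^8$ has probability at most $\exp(-2\ell^2)$. Outside this event, (3.6) holds at $z$ with $24\ell^8$ in place of $25\ell^8$.

Choose a maximal subset of $\Omega$ with pairwise $\|\cdot\|_1$-distances greater than $K^{-2}$. By comparison of volumes it has at most $(1+2K^3)^m\le K^{4m}\le\exp(2\ell^2-4\ell)$ points. So with probability at least $0.9$ the preceding bound holds at all of them.

Every $z\in\Omega$ is within distance $K^{-2}$ of one of these points. Moving to it changes $c^Tz$ by at most $K^{-2}$ and each $\ln(g_j^Tz)$ by at most $1/K$. Hence $F$ changes by at most $1$ and $f_R$ by at most $\ell^5$. As $1+2\ell^5\le\ell^8$, we obtain (3.6). $\square$

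**Algorithm 3.2. Centering with a Sampled Barrier**

**Step 1.** Draw a new $p$-sample $R$, and give up if $|R|>20pn$. Set $S=R$ and $\phi(z)=f_R(z)+K^{-2}\|z\|^2$.

**Step 2.** Apply Lemma 3.4 to $\phi$ on $X(S)$, obtaining $z$. If $z\in\Omega$, return $z^0=z$.

**Step 3.** Add to $S$ all $j$ with $g_j^Tz<2/K$. Give up if there are more than $\ell^7$ of them, or if Step 2 has been run $m+1$ times. Otherwise go to Step 2.

Here and below, an algorithm gives up whenever the method of Lemma 3.4 does.

**Lemma 3.6.** *Under (3.3), Algorithm 3.2 uses $O(mN+\ell^{14})$ operations. If (3.4) also holds, then with probability at least $0.8$ it returns $z^0\in\Omega$ with $F(z^0)\le\Delta:=26\ell^8$.*

*Proof.* On $X(S)$ we have $|\phi|\le K+20n\ell+1\le K^3$. Lemma 3.4 applies with $T=O(\ell|S|+m^2)$, where $|S|\le20pn+(m+1)\ell^7$. The at most $m+1$ subproblems therefore cost $O(mn+\ell^{14})$ in total, and the scans cost $O(mN+m^3)$.

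Assume (3.4). With probability at least $0.8$, the sample satisfies both (3.6) and Lemma 3.2 for the inequalities $g_j^Tz\ge2/K$. Fix such a sample. The size limits are then never exceeded. Every $X(S)$ contains the ball of radius $K^{-2}$ about $z^*$, so every subproblem is solved to within $K^{-5}$.

Let $\bar z$ minimize $\phi$ over $X(\{1,\dots,n\})$. Each point $z$ found in Step 2 satisfies
$$
\phi(z)\le\phi(\bar z)+K^{-5}\le\phi(z^*)+K^{-5}.
\tag{3.7}
$$
The $n$ halfspaces $g_j^Tz\ge2/K$ have a common point, but none in the convex set $\{z\in X(R)\mid\phi(z)<\phi(\bar z)\}$. By Helly's theorem, some set $H'$ of at most $m$ of them already has no common point in that set. Thus $\bar z$ minimizes $\phi$ over $X(R\cup H')$.

Suppose the point $z$ of Step 2 satisfies all inequalities in $H'$. Strong convexity and (3.7) give $K^{-2}\|z-\bar z\|^2\le K^{-5}$. Then $\|z-\bar z\|_1\le1/K$, because $m\le K$, and so $z\in\Omega$. Hence every round that does not return adds a new member of $H'$ to $S$, and the algorithm returns within $m+1$ rounds.

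Finally, (3.7) gives $f_R(z^0)\le f_R(z^*)+2$. By (3.6), $F(z^0)\le25\ell^8+4\le\Delta$. $\square$

Newton's method from $z^0$ might still need a number of full iterations that grows with $\Delta$. We avoid this by finding a short list of logarithms to keep exactly and replacing all others by quadratics. The estimate of leverage scores from a uniform sample is due to Cohen, Lee, Musco, Musco, Peng and Sidford [8]. We take the sample so thin that it is likely to miss every term that changes substantially between $z^0$ and $z^*$.

**Algorithm 3.3. Centering with a Partly Quadratic Model**

The input is $z^0\in\Omega$. Put $v_j=g_j/(g_j^Tz^0)$, $q=1/(32\Delta)$, $\Gamma=256m\Delta$ and $\eta=10^{-6}/\Gamma$.

**Step 1.** Draw a $q$-sample $R$, and compute
$$
M=(2K)^{-2}I+\sum_{j\in R}v_jv_j^T,\qquad\tau_j=v_j^TM^{-1}v_j\quad(j=1,\dots,n).
$$
Give up if $\sum_j\min\{1,\tau_j\}>\Gamma$. Otherwise set $J=\{j\mid\tau_j>\eta^2\}$.

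**Step 2.** Writing $h=z-z^0$, apply Lemma 3.4 to
$$
\phi(z)=c^Th-\sum_{j\in J}\ln(1+v_j^Th)-\sum_{j\notin J}\Big(v_j^Th-\tfrac12(v_j^Th)^2\Big)
$$
on $X=\{z\mid\|z\|_1\le K,\ h^TMh\le4,\ g_j^Tz\ge1/K\text{ for }j\in J\}$. Return the resulting point $z^1$.

**Lemma 3.7.** *Under (3.3), Algorithm 3.3 uses $O(mN+\ell^{32})$ operations, and any returned point has $g_j^Tz^1>0$ for all $j$. If also (3.4) holds and $F(z^0)\le\Delta$, then with probability at least $1/2$ it returns $z^1$ with $F(z^1)\le2\cdot10^{-5}$.*

*Proof.* Suppose first that Step 2 is reached. For $z\in X$ and $j\notin J$, the Cauchy–Schwarz inequality gives $|v_j^Th|\le2\sqrt{\tau_j}\le2\eta\le1/2$. Together with the constraints for $j\in J$, this shows that
$$
1+v_j^Th=g_j^Tz/g_j^Tz^0\in[K^{-2},K^2]\qquad\text{for all }j .
$$
Since $|\ln(1+t)-t+t^2/2|\le|t|^3$ for $|t|\le1/2$, we have on $X$
$$
|F(z)-F(z^0)-\phi(z)|\le8\sum_{j\notin J}\tau_j^{3/2}\le8\eta\Gamma=8\cdot10^{-6}.
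\tag{3.8}
$$
In particular $|\phi|\le2K+2n\ell+1\le K^3$ on $X$.

The numbers $\tau_j$ and the sums $\sum_{j\notin J}v_j$ and $\sum_{j\notin J}v_jv_j^T$ are computed once, in $O(mN+m^3)$ operations. We have $|J|\le\Gamma/\eta^2=O(\ell^{27})$. So Lemma 3.4 applies with $T=O(\ell^{28})$, which gives the operation count.

Now assume (3.4) and $F(z^0)\le\Delta$. Put $h^*=z^*-z^0$, so that $v_j^Th^*=1/\rho_j(z^0)-1$. By (2.4) and (3.5),
$$
\mathbb E\sum_{j\in R}\min\{1,(v_j^Th^*)^2\}\le8q\Delta=\tfrac14 .
$$
With probability at least $3/4$ this sum is less than $1$, and then $\sum_{j\in R}(v_j^Th^*)^2<1$. Since $\|h^*\|\le2K$, it follows that
$$
(h^*)^TMh^*<2 .
\tag{3.9}
$$

Next let $\sigma_j$ be the value that $\tau_j$ would have for the sample $R\cup\{j\}$. If $j\in R$, then $\sigma_j=\tau_j$. Otherwise $\sigma_j=\tau_j/(1+\tau_j)$ by the Sherman–Morrison formula. In both cases $\min\{1,\tau_j\}\le2\sigma_j$. As $\sigma_j$ is independent of the event $j\in R$,
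$$
q\,\mathbb E\sum_j\sigma_j=\mathbb E\sum_{j\in R}\tau_j=\mathbb E\operatorname{tr}\Big(M^{-1}\sum_{j\in R}v_jv_j^T\Big)\le m .
$$
Thus $\mathbb E\sum_j\min\{1,\tau_j\}\le2m/q=\Gamma/4$, and Step 1 gives up with probability at most $1/4$.

With probability at least $1/2$, then, Step 2 is reached and (3.9) holds. If $\|d\|_1\le K^{-2}$, then $\|v_j\|_\infty\le K$ gives $d^TMd\le(n+1)K^{-2}\le1/16$. Since $\sqrt2+1/4<2$, relations (3.3), (3.4) and (3.9) show that $z^*+d\in X$. Lemma 3.4 now gives $\phi(z^1)\le\phi(z^*)+K^{-5}$. By (3.8) and $K\ge16$,
$$
F(z^1)\le16\cdot10^{-6}+K^{-5}\le2\cdot10^{-5}.\qquad\square
$$

We can now state the full method.

**Algorithm 3.4. The Complete Algorithm**

Fix $\ell=2m+\lceil\log_2n\rceil+2$ for the input system. Whenever a subroutine gives up, restart at Step 2 with the input system and new random choices.

**Step 1.** Apply Lemma 3.1 to the systems in items 1 and 2 of Lemma 2.1. If $P$ is empty or unbounded, return the certificates.

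**Step 2.** Run Algorithm 3.1 with $\beta=0$ and $S_0=\emptyset$, obtaining $S$ and $\gamma$. Put $\hat B=\{j\mid\gamma_j=0\}$, and restart if (2.1) is unsolvable. Otherwise, if $\hat B=\emptyset$, return $\hat B$ and $x=0$.

**Step 3.** Delete the columns outside $\hat B$, and keep a maximal linearly independent set of rows. Steps 4 and 5 work on this reduced system.

**Step 4.** Run Algorithm 3.1 with $\beta=1$ and $S_0=S\cap\hat B$, obtaining $U$ and $\gamma$. Run Algorithms 3.2 and 3.3, and put $w=Uz^1$. Restart if $\lambda(w)^2>1/2500$.

**Step 5.** Perform $k_\varepsilon$ cycles. Each cycle sets $w^0=w$ and makes $m$ steps $w\leftarrow w-\nabla^2f(w^0)^{-1}\nabla f(w)$, where $m$ is the number of rows of the input. Return $\hat B$ and the point $x$ of Lemma 2.3, padded with zeros.

**Theorem 3.1.** *Let $A\in R^{m\times n}$ and $b\in R^m$ be arbitrary, and let $0<\varepsilon\le1/2$. In exact real arithmetic, Algorithm 3.4 stops with probability one and returns*

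1. *a vector $w$ with $A^Tw\ge0$ and $b^Tw<0$, if $P$ is empty;*
2. *a point of $P$ and a vector $d\ge0$ with $d\ne0$ and $Ad=0$, if $P$ is unbounded;*
3. *the set $B$ and an $\varepsilon$-center, if $P$ is nonempty and bounded.*

*Its expected number of operations is*
$$
O\Big(mN+m^{106}+(mN+m^3)\,\big\lceil\log_{m+1}\log_2(1/\varepsilon)\big\rceil\Big),
$$
*where $N=n+\mathrm{nnz}(A)$ and the constant is absolute.*

*Proof.* Items 1 and 2 follow from Lemmas 2.1 and 3.1. Assume that $P$ is nonempty and bounded, and let $\bar w$ be as in Lemma 2.1. Write $S$ and $U_0$ for the index set and the spanner returned in Step 2.

*The support.* A positive multiple of $\bar w$ lies in $Z_0(S)$, so $\bar w$ is in the range of $U_0$. For $j\notin B$ we have $a_j^T\bar w>0$, and hence $U_0^Ta_j\neq0$. Thus $\hat B\subseteq B$ always. By Lemma 2.1, the test in Step 2 is passed exactly when $\hat B=B$. By (3.2) with $\beta=0$, this happens with probability at least $0.4$. If $B=\emptyset$, then $P=\{0\}$ and the answer is correct. Otherwise the reduced system satisfies (2.2) and (3.1), and its analytic center is $x_B^*$.

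*The call in Step 4 is valid.* We must check that $Z_1(S\cap B)$ is bounded for the reduced system. Let $w$ lie in its recession cone, and pad $w$ with zeros in the deleted rows. Then $A_{S\cap B}^Tw\ge0$ and $b^Tw\le0$. For large $t$, a positive multiple of $w+t\bar w$ lies in $Z_0(S)$, so $w+t\bar w$ is in the range of $U_0$. Since $A_B^TU_0=0$ and $A_B^T\bar w=0$, we get $A_B^Tw=0$. The retained rows are independent, so $w=0$.

*The number of restarts.* Suppose Step 2 has been passed. By Lemmas 3.3, 3.6 and 3.7, with probability at least $0.4\cdot0.8\cdot0.5$ Step 4 produces $w$ with $f(w)-f(w^*)\le2\cdot10^{-5}$. Such a point passes the test, by Lemma 2.3. Each trial of Steps 2–4 therefore succeeds with probability at least $0.064$, and the expected number of trials is less than $16$.

*Accuracy.* Any point that passes the test has $\delta(w)\le1/48$ by Lemma 2.3, whatever the random choices were. Let $\delta_k$ be the error after $k$ cycles of Step 5. Item 2 of that lemma gives $4\delta_{k+1}\le(4\delta_k)^{m+1}$, so $4\delta_k\le2^{-(m+1)^k}$. The final point thus satisfies
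$$
\delta(w)\le\varepsilon/4 ,
\tag{3.10}
$$
and item 3 shows that the returned $x$ is an $\varepsilon$-center.

*Cost.* Step 1 and each test of (2.1) cost $O(mN+\ell^{104})$ in expectation. The rows in Step 3 are found by Gaussian elimination on $A_BA_B^T$, in $O(mN+m^3)$ operations, and the test in Step 4 has the same cost. The set $S_0$ in Step 4 satisfies $m^4|S_0|=O(n+\ell^{12})$.

The operation counts in Lemmas 3.3, 3.6 and 3.7 hold whether or not the trial succeeds. So one trial costs $O(mN+\ell^{106})$ in expectation. The trials are independent, and the same bound holds for all of them together. Moreover $\ell^{106}=O(m^{106}+n)$.

A cycle of Step 5 forms and inverts one Hessian, and makes $m$ steps of cost $O(N+m^2)$. It therefore costs $O(mN+m^3)$, as does the recovery of $x$. Adding these bounds proves the theorem. $\square$

The result of [15] enters only through Lemma 3.1, on LPs with $O(m^2)$ inequalities in at most $m+1$ variables. For fixed $m$ these can be solved by enumeration. The bound $O(n(1+\log_2\log_2(1/\varepsilon)))$ for fixed $m$ is therefore independent of [15].

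## 4. Some Consequences

To allow for errors in $A$ and $b$, Wang, Dai and Xu [20] normalize $b$ to be positive. They then seek the analytic center of the optimal set $\mathcal P^*$ of

$$
\min\ e^Ty\qquad\text{s.t.}\quad Ax+y=b,\quad x\ge0,\quad y\ge0 .
\tag{4.1}
$$

This center is $(x^*,0)$ when $P$ is nonempty and bounded, and it can also exist when $P$ is empty.

**Corollary 4.1.** *Let $b\ge0$ and $0<\varepsilon\le1/2$. Within the expected operation count (1.3), one can compute the optimal value $g^*$ of (4.1), together with either a nonzero recession direction of $\mathcal P^*$ or an $\varepsilon$-center of $\mathcal P^*$.*

*Proof.* Problem (4.1) is feasible and bounded below. Hence $g^*=\max\{b^Tw\mid A^Tw\le0,\ w\le e\}$, and Lemma 3.1 computes this value. The set
$$
\mathcal P^*=\{(x,y)\ge0\mid Ax+y=b,\ e^Ty=g^*\}
$$
is nonempty. Its description has $m+1$ rows, $n+m$ columns and $\mathrm{nnz}(A)+2m$ nonzero entries. Apply Theorem 3.1. $\square$

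The theorem also applies to a polytope with many inequalities in few variables.

**Corollary 4.2.** *Let $G\in R^{n\times d}$. Suppose that $Q=\{z\mid Gz\le h\}$ is bounded and that $Gz<h$ for some $z$. Put $s(z)=h-Gz$, and let $z^c$ maximize $\prod_js_j(z)$ over $Q$. For $0<\varepsilon\le1/2$, a point $z$ with*
$$
\|s(z)/s(z^c)-e\|\le\varepsilon
$$
*can be computed, without a starting point, within the expected operation count (1.3) for $m=d+1$ and $N=n+\mathrm{nnz}(G)$.*

*Proof.* Take $A=[-G,\ h]^T$ and $b=(0,\dots,0,n)^T$. The optimality conditions at $z^c$ show that $x^c=s(z^c)^{-1}$ satisfies $Ax^c=b$. Also $A^T(z^c,1)=s(z^c)>0$. Hence $P$ is bounded and $x^*=x^c$.

If $A^T(y,t)=0$, multiplication by $(x^c)^T$ gives $t=0$, and then $y=0$ because $Q$ is bounded. So (2.2) holds, and $w^*=(z^c,1)$.

By (3.10), Algorithm 3.4 computes $w=(y,t)$ such that $\omega=x^*(A^Tw)-e$ has norm at most $\varepsilon/4$. We have $t=b^Tw/n=1+\bar\omega$, where $\bar\omega$ is the mean of the entries of $\omega$. For $z=y/t$,
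$$
s(z)/s(z^c)-e=(\omega-\bar\omega e)/(1+\bar\omega),
$$
which has norm at most $\varepsilon$. $\square$

## 5. Conclusions

We have shown that, in exact arithmetic, the expected cost of computing an analytic center can be bounded independently of the conditioning and linearly in the number of variables. The bound includes certificates of emptiness and unboundedness, the exact support, and a feasible point with small relative error in every coordinate. It holds equally for the first phase model of [20]. For $\varepsilon\ge2^{-m}$ its leading term is $O(mN)$. Since the algorithm decides whether $P$ is empty, a smaller leading term would also improve Clarkson's bound for LP feasibility.

The additive term $m^{106}$ and the absolute constants are far too large for computation, and we report no numerical experiments. Most of the exponent comes from the solver for small LPs and would fall with any improvement of it. We have not treated derandomization or finite precision.

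## Appendix A. Proof of Lemma 3.4

*Proof.* We maintain a simplex, starting with $\{z\mid z\ge-Ke,\ e^Tz\le K\}$. It contains $X$ and has volume at most $K^{2m}$.

Let $z$ be the centroid of the current simplex. If $z\notin X$, take $g\ne0$ with $g^T(y-z)\le0$ for all $y\in X$. If $z\in X$, record $z$ and its approximate value, and take $g=\nabla\phi(z)$. If this gradient is zero, then $z$ is optimal and we return it. Otherwise we enclose the part of the simplex satisfying $g^T(y-z)\le0$ in a smaller simplex, as follows.

Let $y_0,\dots,y_m$ be the vertices, and put $\alpha_i=-g^T(y_i-z)$. These numbers sum to zero and are not all zero. Renumber the vertices and scale $g$ so that $\alpha_0=\max_i\alpha_i=1$. The positive $\alpha_i$ then sum to at most $m$, and so do the absolute values of the negative ones. Hence
$$
\sum_{i\ge1}\alpha_i=-1,\qquad\sum_{i\ge1}\alpha_i^2\le m+m^2\le2m^2 .
$$
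With $\theta=1/(4m^2)$, take as new vertices $y_0$ and $y_0+(y_i-y_0)/(1-\theta\alpha_i)$ for $i\ge1$. This costs $O(m^2)$ operations.

A point of the old simplex with barycentric coordinates $\mu_i$ satisfies the cut exactly when $\sum_{i\ge0}\mu_i\alpha_i\ge0$. Its new coordinates for $i\ge1$ are $(1-\theta\alpha_i)\mu_i\ge0$, and their sum is then
$$
1-(1-\theta)\mu_0-\theta\sum_{i\ge0}\mu_i\alpha_i\le1 .
$$
So the point lies in the new simplex. The volume is divided by $\prod_{i\ge1}(1-\theta\alpha_i)$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$
\sum_{i\ge1}\ln(1-\theta\alpha_i)\ge\theta-2m^2\theta^2=\frac1{8m^2}.
$$

We make $112m^3\ell$ cuts, after which the volume is less than $K^{-12m}$. We return the recorded point with the least approximate value, and give up if no point was recorded. This proves the operation count.

Suppose $X$ contains a ball as in the statement, and let $\hat z$ minimize $\phi$ over $X$. The set $X'=\hat z+K^{-9}(X-\hat z)\subseteq X$ has volume at least $(2K^{-11})^m/m!\ge K^{-12m}$. By convexity, $\phi\le\phi(\hat z)+2K^{-6}$ on $X'$.

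Some $y\in X'$ lies outside the last simplex, so it violates one of the cuts. As $y\in X$, this is a gradient cut at a recorded point $z$, and convexity gives $\phi(z)<\phi(y)$. Allowing for the evaluation errors, the returned point has value at most $\phi(\hat z)+4K^{-6}\le\phi(\hat z)+K^{-5}$. $\square$

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry*, **2** (2018), 140–178.

[2] V.H. Almendra-Hernández, G. Ambrus and M. Kendall, Quantitative Helly-type theorems via sparse approximation, *Discrete & Computational Geometry*, **70** (2023), 1707–1714.

[3] N. Amenta, Helly-type theorems and generalized linear programming, *Discrete & Computational Geometry*, **12** (1994), 241–261.

[4] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *Journal of Computer and System Sciences*, **74** (2008), 97–114.

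[5] I. Bárány, M. Katchalski and J. Pach, Quantitative Helly-type theorems, *Proceedings of the American Mathematical Society*, **86** (1982), 109–114.

[6] U. Betke and M. Henk, Approximating the volume of convex bodies, *Discrete & Computational Geometry*, **10** (1993), 15–21.

[7] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM*, **42** (1995), 488–499.

[8] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation, in *Proceedings of Innovations in Theoretical Computer Science*, 2015, 181–190.

[9] B. Gärtner and E. Welzl, Linear programming: randomization and abstract frameworks, in *STACS 96*, Lecture Notes in Computer Science 1046, Springer, 1996, 669–687.

[10] M.D. González-Lima, R.A. Tapia and F.A. Potra, On effectively computing the analytic center of the solution set by primal-dual interior-point methods, *SIAM Journal on Optimization*, **8** (1998), 1–25.

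[11] D. Haussler and E. Welzl, $\epsilon$-nets and simplex range queries, *Discrete & Computational Geometry*, **2** (1987), 127–151.

[12] G. Ivanov and M. Naszódi, A quantitative Helly-type theorem: containment in a homothet, *SIAM Journal on Discrete Mathematics*, **36** (2022), 951–957.

[13] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403, 2026.

[14] Y.T. Lee and A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033, 2019.

[15] Y. Li, J. Tang and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026. (In that title, $m$ counts inequalities and $n$ counts free variables.)

[16] Y.P. Liu, R. Peng, C. Tang, A. Weng and J. Yang, Adaptive matrix sparsification and applications to empirical risk minimization, arXiv:2512.02003, 2025.

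[17] N. Megiddo, Linear programming in linear time when the dimension is fixed, *Journal of the ACM*, **31** (1984), 114–127.

[18] V.E. Shamanskii, A modification of Newton's method, *Ukrainian Mathematical Journal*, **19** (1967), 118–122.

[19] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming*, **74** (1996), 79–120.

[20] Z. Wang, Y. Dai and F. Xu, A robust interior point method for computing the analytic center of an ill-conditioned polytope with errors, *Journal of Computational Mathematics*, **37** (2019), 843–865.

[21] B. Yamnitsky and L.A. Levin, An old linear programming algorithm runs in polynomial time, in *Proceedings of the 23rd Annual Symposium on Foundations of Computer Science*, 1982, 327–328.

[22] Y. Ye, *Interior Point Algorithms: Theory and Analysis*, John Wiley & Sons, 1997.

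[23] Y. Ye, M.J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, *Mathematics of Operations Research*, **19** (1994), 53–67.
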